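# STAIR: Sharp Trade-offs for Topology-Agnostic Inference under Receiver Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative sensing systems ask each of $K$ receivers to upload a compact embedding before anyone knows which uploads will arrive. However, it is not known how large the embeddings must be for one set of encoders to compete with the best predictor for the surviving subset. We answer this question for linear-Gaussian sensing, allowing arbitrary nonlinear encoders. First, let receivers have signal-to-noise ratio at most $\kappa$ and drop independently with probability $q$. With $K^\alpha$ bits per receiver, for non-integer $\alpha>0$, the minimax excess risk converges to
$$\prod_{j=1}^{\lceil\alpha\rceil}\frac{\sqrt{1+jq\kappa}-1}{\sqrt{1+jq\kappa}+1}.$$
Second, polynomial size still suffices when the participation rates are unknown but bounded below. Third, excess risk $\varepsilon$ on all $2^K$ subsets requires $\exp\Theta(\min\{K,\sqrt{\kappa K}\log(1/\varepsilon)\})$ bits, and correlated outages already force this cost. By comparison, one scalar per receiver is exact when the subset is known in advance.

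## 1 Introduction

Multi-view sensing combines distributed receivers to resolve ambiguities that no single link can resolve. In a split architecture, each receiver compresses its observation and a server fuses whatever arrives before a deadline. CREWS [1] recently showed that this design can be made robust in practice. It uses receiver-specific encoders and a mean-pooling aggregator whose size does not grow with the network.

Despite this progress, the capacity that such a design needs is not understood. The useful part of an observation depends on who else gets through. A receiver that observes the interference affecting many others should forward only the combination that affects the survivors, but it must encode before the survivors are known. The analysis in [1] bounds gradient norms during training. It does not compare the trained model with the best predictor for each subset.

Making this comparison raises two challenges. First, the total signal-to-noise ratio (SNR) grows with $K$, so bounds based on a condition number deteriorate as the network grows. Second, a lower bound must cover every encoder that a neural network could learn, not just linear projections.

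In this paper, we expand the fusion weights in the availability pattern. This turns random dropouts into a Gaussian smoothing problem along a chain, whose worst-case truncation error can be computed exactly. We then build sensing systems in which the worst chain occurs physically. Our contributions are as follows.

- We determine the exact asymptotic trade-off between embedding size and excess risk under independent dropouts (Theorem 1). It is a staircase whose steps are attained by linear encoders with mean pooling. Nonlinear encoding, block coding and $o(K)$ bits of feedback do not lower it.
- We show that one polynomial-size code serves all participation rates that are bounded below (Theorem 2). This covers the Straggler Reversal shift studied in [1].
- We determine the order of the exponent needed to serve all subsets (Theorem 3). The same theorem shows that a size independent of $K$ suffices when each view overlaps boundedly many others.
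- We extend the bounds to binary recognition error (Corollary 1).

## 2 Related Work

### 2.1 Distributed Estimation with Unreliable Receivers

Estimation from separately compressed observations is the CEO problem [2]. Linear compression for a known set of sensors is studied in [3]. Robust versions, in which only some messages arrive, were developed by Ishwar et al. [4] and by Chen and Berger [5], and extended to symmetrically correlated Gaussian sources by Wang et al. [6]. These are the closest earlier works. Their Gaussian results concern one scalar observation per sensor and sample, so a sensor does not have to choose which directions of its view to keep. We treat heterogeneous vector views, where this choice dominates the cost. To our knowledge, the resulting dependence on $K$ had not been determined.

Our treatment of nonlinear encoders follows Barnes, Han and Özgür [7], who combine the van Trees inequality with a trace bound on the Fisher information of a message. The new part of our lower bound is the family of systems to which this method is applied.

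### 2.2 Set Fusion and Parametric Approximation

Width bounds for Deep Sets [8], such as those in [9], concern the representation of all continuous symmetric functions. They do not isolate the cost of not knowing the active set.

Our problem is also a linear system with parameters. Expanding its solution in orthogonal polynomials is the polynomial chaos method [10]. Width bounds from polynomial and Neumann expansions appear in [11, 12], and we use this idea, with Chebyshev acceleration [13], in Theorems 2 and 3. Our chain estimate builds on Birkhoff's contraction principle [14], its hyperbolic-tangent form [15], and its use for Kalman filtering [16]. Unlike the width bounds above, Theorem 1 needs no bound on the condition number and has a converse that matches in the constant.

## 3 Motivation and Problem Formulation

This section introduces the sensing model, the codes, and the quantities that we determine.

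### 3.1 Primer on Multi-View Gaussian Sensing

As in [1], the views are conditionally independent given a latent context. We take the Gaussian instance
$$\theta\sim\mathcal N(0,I),\qquad y=\langle c,\theta\rangle,\qquad X_k=A_k\theta+W_k\quad(k\in[K]),$$
where $|c|=1$ and the noises $W_k\sim\mathcal N(0,I)$ are independent of each other and of $\theta$. All dimensions are finite but unrestricted. We call $(c,A_1,\dots,A_K)$ a *system*.

Receiver $k$ has SNR $\kappa_k=\|A_k\|^2$, where $\|\cdot\|$ is the operator norm. The *overlap* of the system is
$$\Delta=\max_k\#\{l: l=k\text{ or }A_kA_l^\top\neq0\}\le K.$$

Let $A_S$ and $X_S$ stack the blocks indexed by $S\subseteq[K]$. The smallest mean squared error attainable from $X_S$ is
$$m(S)=c^\top(I+A_S^\top A_S)^{-1}c .$$
The optimal estimate has the form $\sum_{k\in S}\langle\beta_k(S),X_k\rangle$. Receivers that knew $S$ could therefore send one scalar each.

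### 3.2 Inference under Unknown Availability

The available set $S$ is independent of $(\theta,W)$. In a *$B$-bit code*, receiver $k$ sends $M_k=f_k(X_k)\in\{0,1\}^B$, and the server outputs $\hat y=g(S,(M_k)_{k\in S})$. These maps are arbitrary. They may depend on the system and on independent shared randomness. In a *linear code of dimension $d$*, each receiver instead sends at most $d$ linear functionals of $X_k$.

### 3.3 Problem Definition

The *excess risk* of a code on a subset $S$ is
$$\mathrm{ex}(S)=\mathbb E[(y-\hat y)^2\mid S]-m(S)\ge0 .$$
We study two quantities over the systems with $K$ receivers and $\max_k\kappa_k\le\kappa$.

- $\mathcal E_{q,\kappa}(K,B)$ is the supremum over systems of the infimum over $B$-bit codes of $\mathbb E\,\mathrm{ex}(S)$, when receivers drop independently with probability $q$.
- $B^*(K,\kappa,\varepsilon)$ is the least $B$ for which every system has a $B$-bit code with $\max_S\mathrm{ex}(S)\le\varepsilon$.

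## 4 Design of the Dropout-Optimal Code

This section constructs the code and shows that it is optimal under the participation model of [1].

**Assumption 1.** Receiver $k$ belongs to $S$ independently with probability $p_k=1-q_k\in(0,1)$, and $q_k\kappa_k\le\lambda$ for all $k$, where $\lambda>0$.

### 4.1 Availability Expansion and Set Fusion

**Expanding the Fusion Weights.** Put $\chi_k=(\mathbf 1[k\in S]-p_k)/\sqrt{p_kq_k}$ and $\chi_T=\prod_{k\in T}\chi_k$. The *order-$n$ code* uses vectors $a_{k,T}$, indexed by sets $T\not\ni k$ with $|T|<n$:
$$z_{k,T}=p_k^{-1/2}\langle a_{k,T},X_k\rangle,\qquad \hat y=\sum_{|T|<n}\chi_T(S)\sum_{k\in S\setminus T}z_{k,T}.\tag{1}$$
Its dimension is $\sum_{j<n}\binom{K-1}{j}\le K^{n-1}$.

Eq. (1) can be computed by mean pooling. Pad $z_k$ with zeros at the sets containing $k$, and append a one-hot identifier. The mean of these vectors determines $S$ and every inner sum in (1).

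**Removing the Randomness of the Subset.** Consider independent standard Gaussian vectors $h_T$ and $w_{k,T}$, and the auxiliary observations
$$x_{k,T}=A_k\big(\sqrt{p_k}\,h_T+\sqrt{q_k}\,h_{T\cup k}\big)+w_{k,T}\qquad(k\notin T).\tag{2}$$

**Lemma 1 (Lifting).** *The smallest average risk of an order-$n$ code is $\mathrm{Var}(\langle c,h_\emptyset\rangle\mid x_{k,T}:|T|<n)$. Conditioning on all the $x_{k,T}$ gives $\mathbb E\,m(S)$.*

**From Dimensions to Bits.** Quantization costs only a logarithmic factor.

**Lemma 2 (Quantization).** *Let $\max_k\kappa_k\le\kappa$ and $0<\delta\le1/2$. A linear code of dimension $d$ can be replaced by a code with $O(d\log(\Delta d(1+\kappa)/\delta))$ bits whose excess risk on every subset is larger by at most $\delta$.*

### 4.2 Contraction along the Degree Chain

Grouping (2) by $j=|T|$ gives a finite chain
$$x_j=U_jh_j+V_{j+1}h_{j+1}+w_j,\tag{3}$$
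in which all $h_j,w_j$ are independent standard Gaussian vectors. The norm of $U_j$ can grow with $K$. In contrast, only the $j$ members of $T$ carry $h_T$ to the level below, so
$$|V_jh_j|^2=\sum_{|T|=j}\sum_{k\in T}q_k|A_kh_T|^2\le j\lambda|h_j|^2.\tag{4}$$
This one-sided bound is enough. Define
$$\rho(v)=\frac{\sqrt{1+v}-1}{\sqrt{1+v}+1}=\exp\!\big(-2\,\mathrm{arsinh}\,v^{-1/2}\big),\qquad \Pi_n(\lambda)=\prod_{j=1}^n\rho(j\lambda).$$

**Lemma 3 (Sharp Truncation Bound).**

*(a) If $\|V_j\|^2\le v_j$ in (3), with $v_j>0$, then for arbitrary $U_j$,*
$$\mathrm{Cov}(h_0\mid x_0,\dots,x_{n-1})-\mathrm{Cov}(h_0\mid\text{all }x_j)\preceq\prod_{j=1}^n\rho(v_j)\,I .$$

*(b) Let $0<v_1\le\dots\le v_n$, $u_n>0$ and $N=1+v_n/(1+u_n)$. There are positive $u_0,\dots,u_{n-1}\le(1+v_n)\sqrt N$ with the following property. In the scalar chain $x_0,\dots,x_n$ with $U_j=\sqrt{u_j}$, $V_j=\sqrt{v_j}$ and $V_{n+1}=0$, the first variance in (a) is at least $1/2$, and the difference equals*
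$$\rho\Big(\frac{1+v_n}{N}-1\Big)\prod_{j<n}\rho(v_j).$$

Lemmas 1–3 are proved in Appendix A.

### 4.3 Optimality Analysis

**Theorem 1 (Staircase Law).** *Let $n\ge1$.*

*(a) Under Assumption 1, every system has an order-$n$ code with $\mathbb E\,\mathrm{ex}(S)\le\Pi_n(\lambda)$.*

*(b) Fix $q\in(0,1)$ and $\kappa>0$. If $K\to\infty$ with $B/(K^{n-1}\log K)\to\infty$ and $B/K^n\to0$, then*
$$\mathcal E_{q,\kappa}(K,B)\longrightarrow\Pi_n(q\kappa).$$

*(c) The lower bound in (b) holds for every $B=o(K^n)$. It also holds for block codes with $B$ bits per sample and $S$ fixed over the block. It remains true if all encoders see feedback $Z$ such that $(S,Z)$ is independent of $(\theta,W)$ and the mutual information $\mathsf I(S;Z)$ is $o(K)$.*

The full proof is given in Appendix B.

Dropout rate and SNR enter only through their product. In the worst case, one scalar per receiver is asymptotically as good as any embedding of $o(K)$ bits, and each further factor of $K$ buys one more factor of the product. Since $\ln\Pi_n(\lambda)=-4\sqrt{n/\lambda}+O_\lambda(1)$, the exponent of $K$ needed for excess risk $\varepsilon$ is
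$$\Big(\frac{q\kappa}{16}+o(1)\Big)\ln^2\frac1\varepsilon\qquad(\varepsilon\to0).$$
By (c), announcing the number of survivors does not help. Announcing all $K$ availability bits removes the cost.

**Table 1.** Limiting minimax excess risk at 10 dB per receiver. The target has variance 1.

| Dropout rate | $B=K^{0.5}$ | $B=K^{1.5}$ | $B=K^{2.5}$ | $B=K^{3.5}$ |
|---|---|---|---|---|
| 0.1 | 0.172 | 0.046 | 0.015 | 0.006 |
| 0.3 | 0.333 | 0.150 | 0.078 | 0.044 |
| 0.5 | 0.420 | 0.226 | 0.135 | 0.087 |

## 5 Evaluation under Deployment Shifts

Theorem 1 assumes known rates, independent failures and squared loss. We now relax each of these. The evaluation is analytical.

### 5.1 Robustness to Unknown Rates

Reliable and unreliable receivers may exchange roles after deployment. The encoders must then work for rates that they do not know.

**Theorem 2 (Rate-Agnostic Encoders).** *Let $\kappa\ge1$, $p_{\min}\in(0,1)$ and $0<\varepsilon\le1/2$. Every system with $\max_k\kappa_k\le\kappa$ has a single linear code of dimension*
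$$(K+1)^{O(\kappa^2p_{\min}^{-1/2}\log^3(1/\varepsilon))}$$
*with $\mathbb E\,\mathrm{ex}(S)\le\varepsilon$ for all independent participation rates in $[p_{\min},1]^K$.*

The proof is in Appendix C. By Theorem 1, a polynomial of growing degree is necessary as $\varepsilon\to0$. We do not claim that this degree is optimal.

### 5.2 Resilience to Correlated Outages

Receivers behind the same blocked link fail together. This changes the cost from polynomial to stretched exponential.

**Theorem 3 (Cost of All Subsets).** *Let $\kappa\ge1$ and $0<\varepsilon\le1/40$. All implied constants and $K_0$ below are absolute.*

*(a) Every system with $\max_k\kappa_k\le\kappa$ and overlap $\Delta$ has a code with $\max_S\mathrm{ex}(S)\le\varepsilon$ and $\log B=O(\sqrt{\kappa\Delta}\log(1/\varepsilon))$, regardless of $K$.*

*(b) If $K\ge K_0$, $\kappa\le K$ and $\varepsilon\ge2^{-K}$, then*
$$\log B^*(K,\kappa,\varepsilon)=\Theta\Big(\min\big\{K,\ \sqrt{\kappa K}\,\log(1/\varepsilon)\big\}\Big).$$
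*The lower bound already holds for the average excess risk under one known availability law in which each receiver participates with probability $1/2$.*

The proof is in Appendix D. Part (a) justifies fixed-size embeddings for spatially local networks. Part (b) shows that marginal dropout rates alone cannot certify a design.

### 5.3 Recognition Accuracy

Let the label be $\mathrm{sign}(y)$. Measure the excess error probability over the Bayes classifier that sees $X_S$.

**Corollary 1.** *For this loss, Theorem 3 holds as stated. In the regime of Theorem 1(b), every limit point of the minimax excess error lies between $\Pi_n(q\kappa)/\pi$ and $3\,\Pi_n(q\kappa)^{1/3}$.*

The proof is in Appendix E.

## 6 Conclusion

This paper determines what it costs to encode a Gaussian view without knowing which other views will arrive. The cost is polynomial under independent dropouts, with an exact staircase law. It is stretched exponential under correlated outages, and independent of network size under bounded overlap.

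These are minimax statements for a known system, and the hard systems have dimension growing with $K$. They do not conflict with the eight-node measurements in [1]. The transition at $B\asymp K^n$, the optimal degree in Theorem 2, and the sample cost of learning the codes remain open.

## References

[1] Y. Chen, Y. Zhou, X. Huang, P. Li. CREWS: Collaborative Robust Edge WiFi Sensing with Asynchronous and Incomplete Observations. arXiv:2605.30356, 2026.

[2] T. Berger, Z. Zhang, H. Viswanathan. The CEO problem. *IEEE Trans. Inf. Theory*, 1996.

[3] I. Schizas, G. Giannakis, Z.-Q. Luo. Distributed estimation using reduced-dimensionality sensor observations. *IEEE Trans. Signal Process.*, 2007.

[4] P. Ishwar, R. Puri, K. Ramchandran, S. Pradhan. On rate-constrained distributed estimation in unreliable sensor networks. *IEEE J. Sel. Areas Commun.*, 2005.

[5] J. Chen, T. Berger. Robust distributed source coding. arXiv:cs/0604091.

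[6] Y. Wang, L. Xie, X. Zhang, J. Chen. Robust distributed compression of symmetrically correlated Gaussian sources. arXiv:1807.06799.

[7] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.

[8] M. Zaheer et al. Deep Sets. *NeurIPS*, 2017.

[9] A. Syed, A. Nambiar, J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[10] R. Ghanem, P. Spanos. *Stochastic Finite Elements: A Spectral Approach*. Springer, 1991.

[11] A. Cohen, R. DeVore. Approximation of high-dimensional parametric PDEs. arXiv:1502.06797.

[12] M. Bachmayr, A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. arXiv:1502.03117.

[13] Y. Saad. *Iterative Methods for Sparse Linear Systems*. SIAM, 2003.

[14] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.

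[15] S. Cohen, E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. Preprint, 2023.

[16] P. Bougerol. Kalman filtering with random coefficients and contractions. *SIAM J. Control Optim.*, 1993.

[17] L. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

## Appendix A: Analysis of the Order-$n$ Code

### A.1 Proof of Lemma 1

The $\chi_T$ are orthonormal, and $\mathbf 1[k\in S]/\sqrt{p_k}=\sqrt{p_k}+\sqrt{q_k}\chi_k$. Set $a_{k,T}=0$ for $|T|\ge n$. Substituting in (1) and separating signal from noise gives
$$\mathbb E(y-\hat y)^2=\sum_T\Big|c\,\mathbf 1_{T=\emptyset}-\sum_{k\notin T}\sqrt{p_k}A_k^\top a_{k,T}-\sum_{k\in T}\sqrt{q_k}A_k^\top a_{k,T\setminus k}\Big|^2+\sum_{k,T}|a_{k,T}|^2.\tag{5}$$
By (2), this equals $\mathbb E(\langle c,h_\emptyset\rangle-\sum\langle a_{k,T},x_{k,T}\rangle)^2$. Its minimum is the stated conditional variance.

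When all $T$ are allowed, the $\chi_T$ with $k\notin T$ span all functions of $S\setminus k$. Then (1) includes the optimal estimate for every $S$, so the minimum is $\mathbb E\,m(S)$. ∎

### A.2 Proof of Lemma 2

Take each receiver's functionals to be orthonormal, and let $z_k$ collect their values. We may assume that the server uses the posterior mean $\sum_{k\in S}\langle\beta_k(S),z_k\rangle$. It has variance at most 1 and $\mathrm{Cov}(z_S)\succeq I$, so $\sum_k|\beta_k(S)|^2\le1$.

Each coordinate of $z_k$ is Gaussian with variance at most $1+\kappa$. A symmetric clipped uniform quantizer with $O(\log(\Delta d(1+\kappa)/\delta))$ bits has centered error with mean square at most $\delta/(\Delta d)$. Let $e_k$ be the error vector. If $k\ne l$ and $A_kA_l^\top=0$, then $e_k$ and $e_l$ are independent. Hence
$$\mathbb E\Big(\sum_{k\in S}\langle\beta_k,e_k\rangle\Big)^2\le\Delta\sum_k|\beta_k|^2\,\mathbb E|e_k|^2\le\delta .$$
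The posterior residual is independent of $z_S$, so this quantity is the increase in risk. ∎

### A.3 Proof of Lemma 3

Write $b_j=1+v_j$, $b_0=1$ and $\tau(R)=(\sqrt R-1)/(\sqrt R+1)$, so that $\tau(b_j)=\rho(v_j)$.

**Recursion.** Define $J_j$ by $\mathrm{Cov}(h_j\mid x_j,\dots,x_{n-1})=(I+J_j)^{-1}$, with $J_n=0$. The vector $h_{j-1}$ is independent of $h_j$ and of $x_j,x_{j+1},\dots$. Therefore
$$J_{j-1}=U_{j-1}^\top N_j^{-1}U_{j-1},\qquad N_j=I+V_j(I+J_j)^{-1}V_j^\top .$$
Let $J'_j,N'_j$ be the same matrices for the full chain. Initially, $N_n\preceq b_nI\preceq b_nN_n'$.

**Contraction.** Suppose $N_{j+1}\preceq RN'_{j+1}$ with $R\ge1$ and $j\ge1$. Then $J_j\succeq J'_j/R$. Put $b=b_j$ and $\psi(t)=(b+t)/(1+t)$. For $t>0$,
$$\frac{\psi(t)}{\psi(Rt)}=\frac{s+1+bR}{s+b+R},\qquad s=\frac bt+Rt\ge2\sqrt{bR}.$$
The ratio is nonincreasing in $s$, because $1+bR\ge b+R$. Its maximum is attained at $Rt^2=b$ and equals
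$$R^-=\Big(\frac{1+\sqrt{bR}}{\sqrt b+\sqrt R}\Big)^2\ge1,\qquad\text{with}\qquad\tau(R^-)=\tau(b)\tau(R).$$
Since $\psi(t)=1+v_j/(1+t)$ is operator decreasing, $\psi(J_j)\preceq\psi(J_j'/R)\preceq R^-\psi(J'_j)$. Now write
$$N_j=\big(I-V_jV_j^\top/v_j\big)+V_j\psi(J_j)V_j^\top/v_j .$$
The first term is positive semidefinite and is the same for $N'_j$. Thus $N_j\preceq R^-N'_j$.

By induction, $N_1\preceq R_1N_1'$ with $\tau(R_1)=\prod_{j\le n}\rho(v_j)$. So $J_0\succeq J_0'/R_1$, and
$$(I+J_0)^{-1}-(I+J_0')^{-1}\preceq\max_{t\ge0}\Big(\frac1{1+t}-\frac1{1+R_1t}\Big)I=\tau(R_1)I .$$
The maximum is attained at $R_1t^2=1$. This proves (a).

**Equality.** In the scalar chain, $N_n=b_n$ and $N_n'=N$. Start from the exact ratio $R=b_n/N$. Every step above is an equality if $J_jJ_j'=b_j$ for $0\le j<n$. We arrange this by choosing $u_j^2=b_jN_{j+1}N'_{j+1}$ for $j=n-1,\dots,0$.

For $1\le j<n$, this choice gives $N_jN'_j=\psi(J_j)\psi(J_j')=b_j$. Hence $u_j^2\le b_n^2N$ for all $j<n$. Finally, $J_0J_0'=1$ and $J_0\le J_0'$ give $(1+J_0)^{-1}\ge1/2$. ∎

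## Appendix B: Optimality of the Staircase

We first bound what a short message can add. We then construct the hard system and combine the two.

### B.1 An Information Bound for Arbitrary Encoders

Split the coordinates of each $X_k$ into a *low* part and a *top* part, with matrices $A_k^{\rm lo}$ and $A_k^{\rm top}$. Put
$$H_S=I+(A_S^{\rm lo})^\top A_S^{\rm lo},\qquad r_S=H_S^{-1}c,\qquad m^-(S)=\langle c,r_S\rangle,\qquad\Lambda=\sum_k\|A_k^{\rm top}\|^2 .$$
Thus $m^-(S)=\mathrm{Var}(y\mid X_S^{\rm lo})$, $r_S=\mathrm{Cov}(\theta,y\mid X^{\rm lo}_S)$ and $|r_S|\le1$.

**Lemma 4.** *Fix deterministic $B$-bit encoders. There is a matrix $F\succeq0$ that does not depend on $S$, vanishes on $\bigcap_k\ker A_k^{\rm top}$, and has $\|F\|\le\Lambda$ and $\mathrm{tr}F\le2\Lambda B$, such that the following holds with $\eta(S)=r_S^\top Fr_S$. For every fixed $S$ and every decoder,*
$$\mathbb E(y-\hat y)^2\ge m^-(S)-\eta(S).$$

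*Proof.* Let $\widehat W_k=\mathbb E[W_k^{\rm top}\mid\theta,W_k^{\rm lo},M_k]$ and
$$F=\sum_k(A_k^{\rm top})^\top\,\mathbb E[\widehat W_k\widehat W_k^\top]\,A_k^{\rm top}.$$
Jensen's inequality gives $\mathbb E[\widehat W_k\widehat W_k^\top]\preceq I$. Applied to the Gaussian moment generating function, it also shows that a standard Gaussian vector conditioned on an event of probability $t$ has mean of squared norm at most $2\ln(1/t)$. Given $(\theta,W_k^{\rm lo})$, the message partitions the values of $W_k^{\rm top}$ into at most $2^B$ events. So $\mathbb E|\widehat W_k|^2\le2B\ln2\le2B$. This proves the properties of $F$.

Fix $S$ and set $\Xi=\langle r_S,\theta-A_S^\top W_S\rangle$. This variable is uncorrelated with $X_S$, hence independent of it, and $\mathbb E[y\,\Xi]=m^-$.

Let $\mathcal G$ be generated by $\theta$, the low noises and the messages. Given $(\theta,W^{\rm lo})$, the pairs $(W_k^{\rm top},M_k)$ are independent. Therefore $\mathbb E[\Xi\mid\mathcal G]=\Xi_0-\Xi_1$, where
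$$\Xi_0=\langle r_S,\theta-(A^{\rm lo}_S)^\top W_S^{\rm lo}\rangle=y-\mathbb E[y\mid X_S^{\rm lo}],\qquad\Xi_1=\sum_{k\in S}\langle A_k^{\rm top}r_S,\widehat W_k\rangle .$$
Given $(\theta,W^{\rm lo})$, the $\widehat W_k$ are independent and centered. So $\mathbb E\,\Xi_0\Xi_1=0$ and $\mathbb E\,\Xi_1^2\le\eta$, while $\mathbb E\,\Xi_0^2=m^-$.

We may assume $\hat y\in L^2$. Since $y-\hat y$ is $\mathcal G$-measurable,
$$m^-=\mathbb E[(y-\hat y)\Xi]=\mathbb E[(y-\hat y)(\Xi_0-\Xi_1)].$$
By Cauchy–Schwarz, $\mathbb E(y-\hat y)^2\ge(m^-)^2/(m^-+\eta)\ge m^--\eta$. ∎

For a block code, apply the lemma to the product system, once for each target in the block. The average risk then obeys the same bound, with $F$ replaced by the average of its diagonal blocks. That average has the same three properties. In all lower bounds below, we handle shared randomness by conditioning on it.

### B.2 The Hard System

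Take $2n$ groups of $L\ge2$ receivers, and positive numbers $\alpha_0,\dots,\alpha_n,\gamma$. Let $e=(1,\dots,1)/\sqrt L$ and $\mathcal V=e^\perp\subset\mathbb R^L$.

For each $G\subseteq[2n]$ with $|G|\le n$, let $\theta_G$ be an independent standard Gaussian vector in $\mathcal V_G=\bigotimes_{i\in G}\mathcal V$. Set $\theta_G=0$ for $|G|=n+1$. The target is the scalar $y=\theta_\emptyset$. For $|G|\le n$ and $i\notin G$, define
$$X_{i,G}=\alpha_{|G|}\,\theta_G\otimes e+\gamma\,\theta_{G\cup i}+W_{i,G}\ \in\ \mathcal V_G\otimes\mathbb R^L,\tag{6}$$
where the last factor belongs to group $i$. Receiver $l$ of group $i$ observes slice $l$, in that factor, of every $X_{i,G}$. Its top part consists of the slices with $|G|=n$.

Let $S_i\subseteq[L]$ be the survivors of group $i$, and suppose that $\hat p_i=|S_i|/L\in(0,1)$ for all $i$. Define unit vectors $\sigma_i$, $\xi_i\in\mathcal V$ and $\omega_G\in\mathcal V_G$ by
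$$\sigma_i=\frac{\mathbf 1_{S_i}}{\sqrt{|S_i|}}=\sqrt{\hat p_i}\,e+\sqrt{1-\hat p_i}\;\xi_i,\qquad\omega_G=\bigotimes_{i\in G}\xi_i .$$

**Lemma 5.**

*(i) Each receiver has SNR at most $\gamma^2+\max_j\alpha_j^2/L$, and $\Lambda=2n\alpha_n^2$.*

*(ii) The variances $m^-(S)$ and $m(S)$ are continuous functions of $(\hat p_i)$ that do not depend on $L$. If all $\hat p_i$ equal $p=1-q$, they are the truncated and full variances of the scalar chain with $u_j=\alpha_j^2p(2n-j)$ and $v_j=jq\gamma^2$.*

*(iii) $\eta(S)\le\sum_{|G|=n}\omega_G^\top F\omega_G$.*

*Proof.* (i) By Cauchy–Schwarz, the signal in one slice of (6) has squared norm at most $(\alpha_{|G|}^2/L+\gamma^2)(|\theta_G|^2+|\theta_{G\cup i}|^2)$. For fixed $i$, the pairs $\{G,G\cup i\}$ are disjoint, which gives the SNR bound. Each of the $2nL$ receivers has $\|A_k^{\rm top}\|^2=\alpha_n^2/L$.

(ii) Put $h_G=\langle\theta_G,\omega_G\rangle$. The survivors observe the projection of $X_{i,G}$ onto $\mathcal V_G\otimes\mathbb R^{S_i}$. One coordinate of this projection is
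$$x_{i,G}=\langle X_{i,G},\omega_G\otimes\sigma_i\rangle=\alpha_{|G|}\sqrt{\hat p_i}\,h_G+\gamma\sqrt{1-\hat p_i}\,h_{G\cup i}+w_{i,G}.\tag{7}$$

Consider an observed direction orthogonal to $\omega_G\otimes\sigma_i$. By its support, it is also orthogonal to $\omega_G\otimes\mathbf 1_{[L]\setminus S_i}$. It is therefore orthogonal to both $\omega_G\otimes e$ and $\omega_G\otimes\xi_i$. So the remaining observations involve only the components of $\theta$ orthogonal to all $\omega_G$, and noise independent of the $w_{i,G}$.

The model thus splits into two independent blocks, and $y$ lies in the block (7). This proves the first claim. It also shows that $r_S\in\mathrm{span}\{\omega_G\}$.

If all $\hat p_i=p$, then (7) is invariant under permutations of the groups. Both posterior means of $y$ are then linear combinations of the level sums of the $x_{i,G}$. Normalize each level sum to have unit noise, and put $h_j=\binom{2n}j^{-1/2}\sum_{|G|=j}h_G$. Since $\binom{2n}j(2n-j)=\binom{2n}{j+1}(j+1)$, the $j$-th sum is
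$$x_j=\alpha_j\sqrt{p(2n-j)}\,h_j+\gamma\sqrt{q(j+1)}\,h_{j+1}+w_j,$$
with $h_{n+1}=0$.

(iii) The matrix $F$ vanishes on the levels $|G|<n$. The top component of $r_S$ has norm at most 1 and lies in the span of the orthonormal vectors $\omega_G$ with $|G|=n$. Bound the norm of $F$ on this span by its trace there. ∎

### B.3 Proof of Theorem 1

Part (a) follows from Lemma 1, Eq. (4) and Lemma 3(a). Lemma 2 with $\delta=1/K$ then gives the upper bound in (b). We prove the lower bound in the generality of (c).

**Choice of Parameters.** Fix $\gamma^2<\kappa$ and $u_n>0$, and put $p=1-q$. Take $u_0,\dots,u_{n-1}$ from Lemma 3(b) with $v_j=jq\gamma^2$, and let $D$ be the variance difference given there. Set $\alpha_j^2=u_j/(p(2n-j))$ and $L=\lfloor K/(2n)\rfloor$, and give unused receivers $A_k=0$. For large $K$, all SNRs are at most $\kappa$.

Let $\mathcal A$ be the event that $\hat p_i(1-\hat p_i)\ge pq/2$ for all $i$. Each feedback value $z$ fixes a code, and hence a matrix $F_z$. Excess risk is nonnegative and $\hat p_i\to p$ in probability. Lemmas 4 and 5 therefore give
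$$\mathbb E\,\mathrm{ex}(S)\ge D-o(1)-\mathbb E[\eta\,\mathbf 1_{\mathcal A}].\tag{8}$$

**A Decoupling Inequality.** Let $\zeta_i=\mathbf 1_{S_i}-p\mathbf 1$, and let $w$ be an independent standard Gaussian vector. For a fixed matrix $0\preceq Q\preceq I$, Hoeffding's lemma gives
$$\mathbb E\,e^{\zeta_i^\top Q\zeta_i}=\mathbb E\,e^{\sqrt2\langle\zeta_i,Q^{1/2}w\rangle}\le\mathbb E\,e^{w^\top Qw/4}=\det(I-Q/2)^{-1/2}\le e^{\mathrm{tr}Q}.$$
Now let $0\preceq Q\preceq sI$ be a function of $Z$ and of the other groups $S_{-i}$. By independence of the groups, $\mathsf I(S_i;Z,S_{-i})\le\mathsf I(S;Z)$. The Donsker–Varadhan inequality yields
$$\mathbb E\,\zeta_i^\top Q\zeta_i\le\mathbb E\,\mathrm{tr}Q+s\,\mathsf I(S;Z).\tag{9}$$

**Bounding the Message Term.** On $\mathcal A$, the vector $\xi_i$ is the projection of $\zeta_i$ onto $\mathcal V$, divided by $\sqrt{L\hat p_i(1-\hat p_i)}$. Let $F_{Z,G}$ be the diagonal block of $F_Z$ on $\mathcal V_G$, extended by zero to $(\mathbb R^L)^{\otimes n}$. With $\zeta_G=\bigotimes_{i\in G}\zeta_i$, Lemma 5(iii) gives
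$$\eta\,\mathbf 1_{\mathcal A}\le\Big(\frac2{pqL}\Big)^n\sum_{|G|=n}\zeta_G^\top F_{Z,G}\,\zeta_G .$$

Apply (9) to the $n$ tensor factors in turn. Each application replaces one contraction with $\zeta_i$ by a partial trace. Both operations multiply the operator norm by at most $L$, so we may always take $s=\Lambda L^{n-1}$. Hence
$$\mathbb E[\eta\,\mathbf 1_{\mathcal A}]\le\Big(\frac2{pq}\Big)^n\Lambda\left(\frac{2B}{L^n}+n\binom{2n}n\frac{\mathsf I(S;Z)}L\right)=o(1),$$
uniformly over codes.

By (8), the lower limit of the minimax excess risk is at least $D$. Letting $u_n\to\infty$ and $\gamma^2\to\kappa$ gives $D\to\Pi_n(q\kappa)$. ∎

## Appendix C: Proof of Theorem 2

For $v\ge1$ we have $\rho(v)\le e^{-1/\sqrt v}$. So $n=\lceil\kappa\ln^2(2/\varepsilon)\rceil$ gives $\Pi_n(\kappa)\le\varepsilon/2$. By Theorem 1(a), the minimum of (5) is within $\varepsilon/2$ of $\mathbb E\,m(S)$ for all rates in $[p_{\min},1)^K$. It remains to place near-minimizers for all these rates in one small subspace.

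**Isolating the Rates.** Substitute $\tilde a_{k,T}=\sqrt{p_k}\,a_{k,T}$ and $t_k=\sqrt{q_k/p_k}$. Define
$$(\mathcal U\tilde a)_T=\sum_{k\notin T}A_k^\top\tilde a_{k,T},\qquad(\mathcal W_t\tilde a)_T=\sum_{k\in T}t_kA_k^\top\tilde a_{k,T\setminus k},\qquad D_t(\tilde a)=\sum_{k,T}(1+t_k^2)|\tilde a_{k,T}|^2 .$$
Then (5) equals $1-2\langle f,\tilde a\rangle+\tilde a^\top\mathcal H_t\tilde a$, where
$$\tilde a^\top\mathcal H_t\tilde a=|(\mathcal U+\mathcal W_t)\tilde a|^2+D_t(\tilde a).$$
The vector $f$ does not depend on $t$, because $(\mathcal W_t\tilde a)_\emptyset=0$. The matrix $\mathcal H_t$ is a quadratic polynomial in $t$.

Cauchy–Schwarz gives $|\mathcal W_t\tilde a|^2\le n\kappa D_t(\tilde a)$. Also $|\tilde a|^2\le D_t(\tilde a)\le|\tilde a|^2/p_{\min}$. With $C=2+2n\kappa$, it follows that
$$C^{-1}\mathcal H_0\preceq\mathcal H_t\preceq(C/p_{\min})\,\mathcal H_0 .$$

**Preconditioning.** The rescaled Chebyshev polynomial $R$ of degree $r$ has $R(0)=1$ and $|R|\le2e^{-2r\sqrt{p_{\min}}/C}$ on $[1/C,C/p_{\min}]$. Put $Q(x)=(1-R(x))/x$ and
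$$\tilde a(t)=Q(\mathcal H_0^{-1}\mathcal H_t)\,\mathcal H_0^{-1}f .$$
This differs from the minimizer $\tilde a^*=\mathcal H_t^{-1}f$ by $R(\mathcal H_0^{-1}\mathcal H_t)\tilde a^*$. The operator $\mathcal H_0^{-1}\mathcal H_t$ is self-adjoint in the $\mathcal H_t$ inner product, in which $\tilde a^*$ has norm at most 1. So the risk of $\tilde a(t)$ exceeds the minimum by at most $4e^{-4r\sqrt{p_{\min}}/C}$. This is at most $\varepsilon/2$ for $r=\lceil Cp_{\min}^{-1/2}\ln(8/\varepsilon)\rceil$.

The vector $\tilde a(t)$ is a polynomial in $t$ of degree at most $2r$, so it has at most $(K+1)^{2r}$ coefficient vectors. Receiver $k$ sends the inner products of $X_k$ with all $(k,T)$ blocks of these vectors. The dimension is at most $(K+1)^{n+2r}$.

The server uses the posterior mean given the received values. This rule does not depend on the rates and is at least as good as (1). Rates equal to 1 follow by continuity. ∎

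## Appendix D: Proof of Theorem 3

### D.1 Upper Bound

Put $\Gamma=\kappa\Delta\ge1$. The symmetric matrix $P_{kl}=\|A_kA_l^\top\|$ has row sums at most $\Gamma$. Hence $C_S=A_SA_S^\top$ satisfies $\|C_S\|\le\|P\|\le\Gamma$. The optimal weights are $\beta^*=(I+C_S)^{-1}A_Sc$, and $\beta^{*\top}(I+C_S)\beta^*\le1$.

**Polynomial Weights.** Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$, and set
$$R(x)=\frac{\mathrm{Ch}_n(1-2x/\Gamma)}{\mathrm{Ch}_n(1+2/\Gamma)},\qquad Q(x)=\frac{1-R(x)}{1+x}.$$
Then $R(-1)=1$, so $Q$ is a polynomial. On $[0,\Gamma]$ we have $|R|\le2\rho(\Gamma)^n\le2e^{-n/\sqrt\Gamma}$. The weights
$$\beta(S)=Q(C_S)A_Sc=\beta^*-R(C_S)\beta^*$$
therefore have excess risk at most $4e^{-2n/\sqrt\Gamma}$.

The coefficients of $R$ alternate in sign, so $\sum_j|R_j|\Gamma^j\le\mathrm{Ch}_n(3)\le6^n$. Since $|Q_i|\le\sum_{j>i}|R_j|$, we get $\sum_i|Q_i|\Gamma^i\le n6^n/\Gamma$.

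**Compressing the Walks.** For each walk $w=(k_0,\dots,k_i)$ with $k_0=k$ and $i<n$, define
$$\phi_w=Q_i\,(A_{k_0}A_{k_1}^\top)\cdots(A_{k_{i-1}}A_{k_i}^\top)A_{k_i}c .$$
Then $\beta_k(S)$ is the sum of the $\phi_w$ over the walks inside $S$. Let $\nu_k=\sum_w|\phi_w|$, summed over all walks from $k$. Entrywise, $\nu\le\sum_i|Q_i|P^i(|A_lc|)_l$. Since $\sum_l|A_lc|^2\le\Gamma$, we obtain $\sum_k\nu_k^2\le n^236^n/\Gamma$.

The matrix $\Phi_k=\sum_{\phi_w\ne0}\phi_w\phi_w^\top/|\phi_w|$ has trace $\nu_k$. Receiver $k$ sends the projection of $X_k$ onto the top $d$ eigenvectors of $\Phi_k$. For a unit vector $u$ orthogonal to them, and for every $S$,
$$|\langle u,\beta_k(S)\rangle|\le\sum_w|\langle u,\phi_w\rangle|\le\sqrt{\nu_k\,u^\top\Phi_ku}\le\nu_k/\sqrt d .$$
Projecting the weights thus changes the estimate by a variable of variance at most $(1+\Gamma)\sum_k\nu_k^2/d\le2n^236^n/d$. Consequently,
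$$\max_S\mathrm{ex}(S)\le8e^{-2n/\sqrt\Gamma}+4n^236^n/d .$$

Take $n=\lceil\sqrt\Gamma\ln(32/\varepsilon)\rceil$ and $d=\lceil16n^236^n/\varepsilon\rceil$, and apply Lemma 2 with $\delta=\varepsilon/2$. This proves (a).

For the upper bound in (b), use $\Delta\le K$. Alternatively, each receiver can send one scalar for each subset containing it. By Lemma 2, this takes $2^{O(K)}$ bits in the stated range.

### D.2 Lower Bound

Put $\ell=\ln(1/\varepsilon)$. We may assume $\ell\le K/100$, because at $\ell=K/100$ the bound below is already $\Omega(K)$, and a smaller $\varepsilon$ only makes the task harder. Set
$$n=\big\lfloor\min\{K/16,\ \ell\sqrt{\kappa K}/96\}\big\rfloor,\qquad\lambda=144n/\ell^2,\qquad b=1+n\lambda .$$
For large $K_0$, the integer $n$ is large and $n\ge4\ell$. In particular, $n\lambda\ge1$ and $b\le1+144n^2$.

**The System.** Use (6) with $L=4$ and $\gamma^2=2\lambda$. Let the $S_i$ be independent uniform two-element subsets of $[4]$. Then $\hat p_i=1/2$ and $v_j=j\lambda$.

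Apply Lemma 3(b) with $u_n=b$, and set $\alpha_j^2=2u_j/(2n-j)$. Here $N<2$ and $b/N-1=n\lambda/2$. Using $\rho(v)\ge e^{-2/\sqrt v}$, every $S$ in the support satisfies $m^-(S)\ge1/2$ and
$$m^-(S)-m(S)=\rho(n\lambda/2)\prod_{j<n}\rho(j\lambda)\ge e^{-6\sqrt{n/\lambda}}=\sqrt\varepsilon\ge2\pi\varepsilon.\tag{10}$$
Moreover, $\alpha_j^2\le3b/n\le6\lambda$. By Lemma 5(i), each SNR is at most $4\lambda$, and $\Lambda=4b$.

**Lowering the SNR.** Replace each receiver by $\mu=\lceil4\lambda/\kappa\rceil$ receivers that fail together. Give each the matrix $A_k/\sqrt\mu$ and its own noise. All SNRs are now at most $\kappa$.

The precision matrices and $\Lambda$ are unchanged. Hence so are $m$, $m^-$ and $r_S$, and Lemma 5(iii) still holds. The number of receivers is
$$8n\mu\le8n+\frac{4608\,n^2}{\kappa\ell^2}\le K .$$
Pad the system with receivers that have $A_k=0$ and participate with probability $1/2$.

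**Counting Bits.** The $\xi_i$ are independent, and by symmetry $\mathbb E\,\xi_i\xi_i^\top=I_{\mathcal V}/3$. Lemmas 4 and 5(iii) give
$$\mathbb E\,\eta\le3^{-n}\,\mathrm{tr}F\le8bB/3^n.\tag{11}$$
If $\mathbb E\,\mathrm{ex}(S)\le\varepsilon$, then Lemma 4 and (10) force $\mathbb E\,\eta\ge\varepsilon\ge\varepsilon^2/\pi$. By (11),
$$\ln B\ge n\ln3-2\ell-\ln(8\pi b)\ge n/2$$
for large $K_0$. ∎

## Appendix E: Proof of Corollary 1

If a jointly Gaussian observation leaves $y$ with posterior variance $m$, the Bayes error for $\mathrm{sign}(y)$ is $\pi^{-1}\arcsin\sqrt m$. The derivative of this function is at least $1/\pi$.

**Lower Bounds.** Keep the notation in the proof of Lemma 4, and put $\bar y=\mathbb E[y\mid X_S^{\rm lo}]$ and $\zeta=\Xi_0/\sqrt{m^-}$. Let $h(t)$ indicate that $\mathrm{sign}(\bar y+\sqrt{m^-}\,t)$ differs from the server's decision. The function $h$ is determined by $X_S$, and the error probability is $\mathbb E\,h(\zeta)$.

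Let $\bar h$ be the standard Gaussian mean of $h$. Whatever the decision, $\bar h$ is at least the conditional Bayes error given $X_S^{\rm lo}$. So $\mathbb E\,\bar h\ge\pi^{-1}\arcsin\sqrt{m^-}$.

Stein's equation $f'(t)-tf(t)=h(t)-\bar h$ has a Lipschitz solution with $|f|\le\sqrt{\pi/2}$ [17, Lemma 2.4]. Given $X_S$, the pair $(\zeta,\Xi)$ is Gaussian, $\Xi$ is centered, and their covariance is $\sqrt{m^-}$. Also, $f(\zeta)$ is $\mathcal G$-measurable. Gaussian integration by parts gives
$$\sqrt{m^-}\,\mathbb Ef'(\zeta)=\mathbb E[f(\zeta)\Xi]=\sqrt{m^-}\,\mathbb E[\zeta f(\zeta)]-\mathbb E[f(\zeta)\Xi_1].$$
Thus $|\mathbb E\,h(\zeta)-\mathbb E\,\bar h|\le\sqrt{\pi\eta/(2m^-)}$, and the excess error on $S$ is at least
$$\frac{m^-(S)-m(S)}\pi-\sqrt{\frac{\pi\,\eta(S)}{2m^-(S)}}.$$

In Appendix B.3, $\eta\to0$ in probability and $m^-$ tends to a limit of at least $1/2$. This gives the lower bound $\Pi_n(q\kappa)/\pi$. In Appendix D.2, average excess error at most $\varepsilon$ forces $\mathbb E\,\eta\ge\varepsilon^2/\pi$ by (10). That is the inequality used there.

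**Upper Bounds.** Classify by $\mathrm{sign}(\hat y)$, and let $y^*=\mathbb E[y\mid X_S]$. Then $\mathbb E(\hat y-y^*)^2=\mathrm{ex}(S)$, and we may assume that this is at most 1. The excess error is at most
$$\mathbb E\Big[\min\big\{1,|y^*|/\sqrt{m(S)}\big\}\,\mathbf 1\{|y^*|\le|\hat y-y^*|\}\Big].$$
If $m(S)\ge1/2$, this is at most $\sqrt{2\,\mathrm{ex}(S)}$. Otherwise $\mathrm{Var}(y^*)\ge1/2$, and it is at most $2t+\mathrm{ex}(S)/t^2$ for every $t>0$. In both cases the excess error is at most $3\,\mathrm{ex}(S)^{1/3}$.

The upper bounds now follow from Theorem 1 with Jensen's inequality, and from Appendix D.1 with $(\varepsilon/3)^3$ in place of $\varepsilon$. ∎
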